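# The two-point bound is the asymptotic cost of exactly simulating a smooth experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations from one statistical model are needed, on average, to produce $n$ observations from another model with the same unknown parameter and with no error. Wald's two-point inequality gives a lower bound $n\Gamma(P)$, where $\Gamma(P)$ is a supremum of ratios of Kullback–Leibler divergences. We show that one sequential procedure attains this bound up to $o(n)$, uniformly in the unknown distribution $P$. The target is any fixed finite-dimensional model whose log-density has three continuous derivatives satisfying a moment condition. The source may be a finite family, a smooth nondegenerate family on a compact $C^1$ domain, or the family of all distributions on a compact metric space with the mean of a continuous function as parameter. We also find the cost when total variation error $e^{-\alpha n}$ is allowed; as $\alpha\downarrow0$ it decreases to the Fisher information ratio. Applications include exactly normal estimators of asymptotically least expected sample size in every fixed dimension, and Bernoulli factories of optimal amortized cost.

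## 1 Introduction

Duchi and Ruan [5] ask three things of a lower bound. It should depend on the distribution that generated the data, a single procedure should attain it uniformly, and no procedure should be able to beat it at one distribution without paying at another. Their constrained risk inequality, which extends that of Brown and Low [4] to general losses, addresses the last requirement by comparing just two distributions. They point out that its constants need not be sharp, and that for risk bounds the Stein phenomenon obstructs the program in three or more dimensions. This leaves open how much a two-point argument can see when all losses are considered together.

We follow Blackwell [3] and treat all losses at once by asking to reproduce an entire experiment. We sample from an unknown $P$, stop when we choose, and must output $n$ independent draws from a distribution $Q_{\theta(P)}$. The output must be exact, because an error in total variation gives no control of unbounded losses, or of the very small risks that occur in constrained risk inequalities. Comparing $P$ with one alternative $P'$ shows that the expected number of observations is at least
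$$
n\,\sup_{P'\ne P}\frac{D(Q_{\theta(P)}\|Q_{\theta(P')})}{D(P\|P')},
$$
where $D$ is the Kullback–Leibler divergence. This bound is due in substance to Wald [17]. Our contribution is that, under the smoothness and compactness conditions of Section 2, it is attained to first order at all $P$ simultaneously. It therefore meets all three requirements in every fixed dimension, and no argument using more than two distributions can improve it to first order.

For fixed sample sizes the answer is quite different. Mu et al. [14] show that with two parameter values, exact comparison in large samples is generically governed by all Rényi divergences. Farooq et al. [6] treat finitely many values, where multivariate divergences enter. With a continuum of values, exact simulation from a bounded sample is often impossible. The available results are then approximate: Le Cam's theory [10], sample amplification [1], and the reductions of Lou, Bresler and Pananjady [11].

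Greenshtein [7] studied the comparison of sequential experiments. The closest predecessor of our theorem that we know is by Morris and Strack [13], who obtain experiments with two parameter values by stopping a Brownian motion, at a cost given by Kullback–Leibler divergences. Pomatto, Strack and Tamuz [16] arrive at pairwise divergences axiomatically. Exact simulation over a continuum is the subject of the literature on Bernoulli factories [8, 9, 12, 15], which gives existence results, tail bounds and Cramér–Rao bounds on the cost. We know of no earlier determination of the optimal amortized cost for general smooth targets, even for coins.

Section 2 states the results, Section 3 gives examples, and Section 5 contains the main proofs.

## 2 The simulation theorem

Let $U\subset\mathbb R^d$ be open and convex. We call a model $\{Q_t\}_{t\in U}$ on a standard Borel space *smooth* if it has positive densities $q_t$ with respect to a $\sigma$-finite measure $\nu$, the map $t\mapsto\log q_t(y)$ is $C^3$, and for some measurable $B\ge1$,
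$$
\|\nabla^j\log q_t(y)\|\le B(y)\quad(j=1,2,3;\ t\in U),\qquad \int B^3\sup_{t\in U}q_t\,d\nu<\infty. \tag{1}
$$
For example, an exponential family is smooth when $\bar U$ is a compact subset of the interior of its natural parameter space. Write $D_Q(s,t)=D(Q_s\|Q_t)$, and let $I_Q$ be the Fisher information. By dominated convergence, $D_Q$ is continuous and has a bounded, jointly continuous Hessian in $t$. At $t=s$ its gradient is zero and its Hessian is $I_Q(s)$. In particular, $D_Q(s,t)\le C|s-t|^2$.

Throughout, the *target* $\{Q_t\}$ is smooth. The *source* is a family $\mathcal P$ with a parameter $\theta:\mathcal P\to U$, of one of three kinds.

- **(F)** $\mathcal P$ is finite and $\theta$ is arbitrary.
- **(P)** $\mathcal P=\{P_t:t\in\Theta\}$ and $\theta(P_t)=t$. Here $\{P_t\}_{t\in U}$ is smooth, $\Theta\subset U$ is the closure of a bounded open set with $C^1$ boundary, and on $\Theta$ the model is identifiable with nonsingular Fisher information.
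- **(N)** $\mathcal P$ consists of all distributions on a compact metric space, and $\theta(P)=\mathbb E_P[g(X)]$ for a continuous $g$ with values in $U$.

A *sequential procedure* observes $X_1,X_2,\ldots$ i.i.d. from $P$, may use independent randomization, and produces its output at a stopping time $N$ that is almost surely finite under every $P\in\mathcal P$. It is an *$n$-simulator with error $\delta$* if, for every $P\in\mathcal P$, the law of its output is within $\delta$ of $Q_{\theta(P)}^n$ in total variation. It is *exact* if $\delta=0$. For $\alpha\in(0,\infty]$ define
$$
\Gamma_\alpha(P)=\sup_{P'\in\mathcal P,\ P'\ne P}\frac{\min\{D_Q(\theta(P),\theta(P')),\,\alpha\}}{D(P\|P')},\qquad \Gamma=\Gamma_\infty . \tag{2}
$$
A ratio with infinite denominator is zero, as is an empty supremum. Lemma 1 below shows that these functions are bounded.

**Theorem 1.** *Let the target be smooth and let the source satisfy (F), (P) or (N). Every exact $n$-simulator has $\mathbb E_P[N]\ge n\Gamma(P)$ for all $P\in\mathcal P$. There exist exact $n$-simulators, with stopping times $N_n$, such that*
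$$
\lim_{n\to\infty}\ \sup_{P\in\mathcal P}\left|\frac{\mathbb E_P[N_n]}{n}-\Gamma(P)\right|=0 .
$$

Unlike Fisher information, $\Gamma(P)$ depends on distant alternatives. The next theorem describes how they come into play as the permitted error shrinks. Let $\Sigma(P)$ be zero in case (F), the inverse Fisher information of the source in case (P), and $\operatorname{Cov}_P(g)$ in case (N). Let $\lambda(P)$ be the largest eigenvalue of $\Sigma(P)I_Q(\theta(P))$.

**Theorem 2.** *Assume the conditions of Theorem 1, and let $0<\alpha<\infty$. Every sequence of $n$-simulators with error $e^{-\alpha n}$ satisfies $\liminf_n\mathbb E_P[N_n]/n\ge\Gamma_\alpha(P)$ for all $P$. Some such sequence satisfies*
$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\left(\frac{\mathbb E_P[N_n]}{n}-\Gamma_\alpha(P)\right)\le0. \tag{3}
$$
*Moreover, $\Gamma_\alpha(P)\downarrow\lambda(P)$ as $\alpha\downarrow0$.*

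Exactness lets us move any procedure from one model to the other without changing its risk for any loss.

**Corollary 1.** *Assume the conditions of Theorem 1. For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ with the following property. Given any sequential procedure for the target, with stopping time $\tau$, there is one for the source whose output under $P$ has exactly the law of the original output under $Q_{\theta(P)}$, and*
$$
\mathbb E_P[N]\le(\Gamma(P)+\varepsilon)\,\mathbb E_{Q_{\theta(P)}}[\tau]+C_\varepsilon\qquad\text{for all }P\in\mathcal P .
$$
*The same statement holds with $1$ in place of $\Gamma(P)$ if and only if $D(P\|P')\ge D_Q(\theta(P),\theta(P'))$ for all $P,P'\in\mathcal P$.*

**Remark.** Case (F) covers any finite target $Q_1,\dots,Q_M$ of mutually absolutely continuous laws whose log-likelihood ratios have third absolute moments under every $Q_i$. Choose a smooth path $t\mapsto(a_1(t),\dots,a_M(t))$ in the probability simplex that visits vertex $i$ at $t=i$. Then $q_t\propto\prod_i q_i^{a_i(t)}$ satisfies (1) on $U=(0,M+1)$, because $\prod_iq_i^{a_i}\le\sum_iq_i$.

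## 3 Examples

We give two applications, one to estimation with general losses and one to coin tossing.

### 3.1 Estimation under all losses at once

Let $Z\sim\mathsf N(0,I_d)$. Suppose we want an estimator that is as accurate as the mean of $n$ standard Gaussian observations, whatever the loss:
$$
\mathbb E_P\big[\ell(|\hat\theta_n-\theta(P)|)\big]\le\mathbb E\big[\ell(|Z|/\sqrt n)\big]\quad\text{for all }P\in\mathcal P\text{ and all non-decreasing }\ell\ge0. \tag{4}
$$
The sample size this requires is governed by the two-point modulus
$$
V(P)=\sup_{P'\ne P}\frac{|\theta(P')-\theta(P)|^2}{2D(P\|P')}.
$$

**Proposition 1.** *Let the source satisfy (F), (P) or (N). There are sequential estimators for which $\sqrt n(\hat\theta_n-\theta(P))$ is exactly $\mathsf N(0,I_d)$ for every $n$ and $P$, and $\mathbb E_P[N_n]/n\to V(P)$ uniformly on $\mathcal P$. Conversely, sequential estimators satisfying (4) have $\liminf_n\mathbb E_P[N_n]/n\ge V(P)$ at every $P\in\mathcal P$.*

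**Remark.** There are no points of super-efficiency here, in any dimension. This is consistent with the Stein phenomenon, which concerns the risk for a fixed loss. The constant $V(P)$ is at least the largest eigenvalue of the classical efficiency bound $\Sigma(P)$, and it can be larger. For the bias $p\in[0,1]$ of a coin, Pinsker's inequality gives $V(1/2)=1/4$, which equals the variance. At $p=0$ the variance is zero, but the alternative $p'=0.7$ shows that $V(0)>0.2$.

*Proof.* For the first claim, take $U$ bounded, apply Theorem 1 to $Q_t=\mathsf N(t,I_d)$, and average the output.

For the converse, fix $P'$ with $\Delta=|\theta(P')-\theta(P)|>0$, and consider the event $|\hat\theta_n-\theta(P)|\le n^{-1/4}$. By (4) with zero-one losses, its probability tends to one under $P$ and is at most $\exp(-n\Delta^2/2+o(n))$ under $P'$. Inequality (6) below gives $\mathbb E_P[N_n]D(P\|P')\ge n\Delta^2/2-o(n)$. ∎

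### 3.2 Bernoulli factories

A Bernoulli factory uses tosses of a coin with unknown bias $p$ to produce exact tosses of a coin with bias $f(p)$. Write $\operatorname{kl}(p,q)$ for the divergence between two coins.

**Proposition 2.** *Let $p$ range over $[a,b]$, where either $[a,b]=[0,1]$ or $0<a<b<1$. Let $f$ be $C^3$ near $[a,b]$, with values in $(0,1)$. As $n\to\infty$, the least expected number of input tosses per output toss needed to produce $n$ independent exact $f(p)$-tosses tends to*
$$
\Gamma(p)=\sup_{q\in[a,b],\ q\ne p}\frac{\operatorname{kl}(f(p),f(q))}{\operatorname{kl}(p,q)},
$$
*and one sequence of factories attains this limit uniformly in $p$. If $a>0$ and $f(p)=\kappa p$ with $1<\kappa<1/b$, then*
$$
\Gamma(p)=\frac{\operatorname{kl}(\kappa p,\kappa b)}{\operatorname{kl}(p,b)}\qquad(a\le p<b).
$$

*Proof.* The first claim is Theorem 1 in case (N) or (P). For the second,
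$$
\partial_q\operatorname{kl}(\kappa p,\kappa q)=\frac{\kappa(1-q)}{1-\kappa q}\,\partial_q\operatorname{kl}(p,q).
$$
The ratio of divergences is thus a weighted average of the increasing function $s\mapsto\kappa(1-s)/(1-\kappa s)$ over the interval between $p$ and $q$. It is largest at $q=b$. ∎

For $p<b$ this cost strictly exceeds the Cramér–Rao bound $\kappa(1-p)/(1-\kappa p)$ (see [12]). That bound is therefore unattainable even with amortization.

## 4 Discussion

In the models considered here, pairwise divergences determine the first-order cost of replacing one experiment by another, and Fisher information is the limiting case $\alpha\downarrow0$. A random sample size is essential. With a bounded number of coin tosses, every output probability is a polynomial in $p$, so not even one draw from $\mathsf N(p,1)$ can be produced exactly.

Some smoothness of the target is also needed, since for coins the tail of $N$ controls the Hölder regularity of $f$ [8]. We have not sought the weakest form of (1). Our proof uses compactness of the source and a fixed finite-dimensional target. It gives neither a rate for the $o(n)$ term nor a bound on computation.

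## 5 Proofs

We write $G$ for a standard Gaussian vector, $\varphi$ for its density, and $\varphi_M$ for the $\mathsf N(0,M)$ density.

### 5.1 Proof of the lower bounds in Theorems 1 and 2

We may assume that $\mathbb E_P[N]$ and $D(P\|P')$ are finite. By Wald's identity, the divergence between the laws of the stopped observations is $\mathbb E_P[N]D(P\|P')$. If $\mathcal L_P$ is the law of the output under $P$, data processing gives
$$
\mathbb E_P[N]\,D(P\|P')\ge D(\mathcal L_P\|\mathcal L_{P'}). \tag{5}
$$
In particular, for every event $A$,
$$
\mathbb E_P[N]\,D(P\|P')\ge\mathcal L_P(A)\log\frac1{\mathcal L_{P'}(A)}-\log2. \tag{6}
$$

Put $K=D_Q(\theta(P),\theta(P'))$. For an exact simulator the right side of (5) is $nK$, which proves the lower bound in Theorem 1.

For Theorem 2, let $A$ be the event that the log-likelihood ratio of $Q^n_{\theta(P)}$ to $Q^n_{\theta(P')}$ is at least $n(K-\varepsilon)$. Then $\mathcal L_P(A)\to1$ and $\mathcal L_{P'}(A)\le e^{-n(K-\varepsilon)}+e^{-\alpha n}$. Apply (6) and let $\varepsilon\downarrow0$. ∎

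### 5.2 Proof of the upper bounds in Theorems 1 and 2

We prove (3) for all $\alpha\in(0,\infty]$, with the convention $e^{-\infty}=0$. Give $\mathcal P$ the discrete topology in case (F), the topology of $\Theta$ in case (P), and the weak topology in case (N). In each case it is compact.

A *die* is a measurable map $x\mapsto(w_0(x),\dots,w_k(x))$ into the probability simplex, with entries bounded away from zero. In case (N) we also require continuity. To roll it, we take one observation $X$ and report face $i$ with probability $w_i(X)$. The face probabilities are determined by $p(P)=(\mathbb E_Pw_i)_{i=1}^k\in\mathbb R^k$, and $\Pi=p(\mathcal P)$ is a compact subset of the open simplex. Write $D(p\|p')$ and $W(p)$ for the divergence and Fisher information of one roll.

A *chart* is a die together with a $C^3$ map $\psi:\mathbb R^k\to U$, constant outside a compact set, such that $\psi(p(P))=\theta(P)$ for all $P$. Given a chart, we index the target by $p\in\mathbb R^k$ through $\psi$, and write $q_p$, $Q_p$ and $D_Q(p,p')$. This model satisfies (1) with $B$ multiplied by a constant. We denote its Fisher information by $\mathcal I(p)$.

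A chart is an *$r$-chart at $P_*$* if, with $p_*=p(P_*)$,
$$
\mathcal I(p_*)\prec rW(p_*), \tag{7}
$$
$$
\min\{D_Q(p_*,p),\alpha\}<rD(p_*\|p)\quad\text{for all }p\in\Pi\setminus\{p_*\}. \tag{8}
$$

**Lemma 1.** *The function $\Gamma_\alpha$ is bounded and lower semicontinuous, and it decreases pointwise to $\lambda$ as $\alpha\downarrow0$. For every $P_*$ and every $r>\Gamma_\alpha(P_*)$ there is an $r$-chart at $P_*$.*

**Lemma 2.** *Fix an $r$-chart at $P_*$ and $\varepsilon>0$. There are $\delta>0$ and $C<\infty$ such that, for all large $n$, some $n$-simulator with error $e^{-\alpha n}$ has $\mathbb E_P[N]\le Cn$ for all $P$, and $\mathbb E_P[N]\le(r+3\varepsilon)n$ whenever $|p(P)-p_*|\le\delta$.*

Lemma 2 is the main step. Its simulator usually stops after about $rn$ observations, with an output law lying *below* the target law. It then supplies the missing mass using two exact samplers.

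**Lemma 3.** *Given i.i.d. vectors $\xi_i\in\mathbb R^k$ with $|\xi_i|\le b$ and unknown mean $\mu$, one can sample exactly from $\mathsf N(\mu,I_k)$ using at most $C(k,b)$ of them in expectation.*

**Lemma 4.** *Let $\{\rho_h\}_{h\in\mathbb R^k}$ be positive probability densities that are $C^3$ in $h$. Suppose that a measurable function $K(y)\ge1$ satisfies, for all $h$ and $y$,*
$$
\|\nabla^2\log\rho_h(y)\|\le K(y),\qquad\|\nabla^3\log\rho_h(y)\|\le K(y)^{3/2},\qquad\int K^{3/2}\rho_h\le\Lambda .
$$
*Given i.i.d. $\mathsf N(h,I_k)$ observations with $h$ unknown, one can sample exactly from $\rho_h$ using at most $C(k)\Lambda$ of them in expectation.*

We now deduce (3). Fix $\varepsilon>0$. For each $P_*$, take an $r$-chart with $r=\Gamma_\alpha(P_*)+\varepsilon$, and take $\delta$ from Lemma 2. The sets
$$
\{P:\ |p(P)-p_*|<\delta/3,\ \ \Gamma_\alpha(P)>\Gamma_\alpha(P_*)-\varepsilon\}
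$$
form an open cover of $\mathcal P$. Choose a finite subcover, with associated $p^i(\cdot)$, $p^i_*$, $r_i$ and $\delta_i$.

Roll each die $\lceil\sqrt n\rceil$ times to obtain frequencies $\hat p^i$. Among the indices with $|\hat p^i-p_*^i|\le2\delta_i/3$, select one with the least $r_i$. If there is none, select $i=1$. Run the selected simulator on fresh observations. The error is at most $e^{-\alpha n}$ whichever index is selected.

With probability tending to one uniformly in $P$, we have $|\hat p^i-p^i(P)|\le\delta_i/3$ for all $i$. The selected index then satisfies $|p^i(P)-p^i_*|\le\delta_i$ and $r_i\le\Gamma_\alpha(P)+2\varepsilon$. Hence $\mathbb E_P[N]/n\le\Gamma_\alpha(P)+5\varepsilon+o(1)$ uniformly. Letting $\varepsilon$ decrease slowly with $n$ gives (3).

For the finitely many remaining values of $n$, Lemmas 3 and 4, applied to the densities $q_p$ in any chart, provide an exact simulator. ∎

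### 5.3 Proof of Corollary 1

Choose $m$ and an exact $m$-simulator with expected cost at most $m(\Gamma(P)+\varepsilon)$ for all $P$. Run the given procedure on simulated data, generating a new block of $m$ observations whenever it needs one. The number of blocks, $\lceil\tau/m\rceil$, is a stopping time for the i.i.d. sequence of runs of the simulator. Wald's identity gives
$$
\mathbb E_P[N]\le(\Gamma(P)+\varepsilon)(\mathbb E[\tau]+m).
$$
Since $\Gamma$ is bounded, this proves the first claim and the sufficiency of $\Gamma\le1$. For necessity, apply Theorem 1 to the procedure that outputs its first $n$ observations, and let $n\to\infty$. ∎

### 5.4 Proof of Lemma 1

The *product* of several dice rolls them conditionally independently on the same observation. By data processing, its divergences and Fisher information dominate those of each factor.

The divergence $D(P\|P')$ is the supremum of the divergences of dice. Indeed, it is the supremum over finite partitions, the divergence on a finite set is lower semicontinuous, and the indicators of a partition can be approximated by dice in $L^1(P+P')$. In case (P), approximating the score in $L^2$ by simple functions shows in the same way that the Fisher information at a given point is a limit of the informations of dice.

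**Step 1: for $r>\lambda(P_*)$, some chart satisfies (7).** Put $\theta_*=\theta(P_*)$. It suffices to define $\psi$ near $\Pi$, because $U$ is convex and a smooth cutoff interpolates to the constant $\theta_*$.

In case (F), take a die that separates the members of $\mathcal P$, and let $\psi$ be constant near each point of $\Pi$. Then $\mathcal I(p_*)=0$.

In case (P), each $t\in\Theta$ has a neighborhood on which, for some die, the $C^3$ map $p(t)=p(P_t)$ is an injective immersion. Finitely many such neighborhoods cover $\Theta$. The pairs of parameters not lying in a common neighborhood form a compact set off the diagonal, and finitely many more dice separate them. Take the product of all these dice with one that is nearly fully informative at $\theta_*$. Then $p(\cdot)$ is an injective immersion on $\Theta$, and its Jacobian $\dot p$ at $\theta_*$ satisfies
$$
I_Q(\theta_*)\preceq r'\dot p^\top W\dot p\quad\text{for some }r'<r,\qquad W=W(p_*).
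$$
If $L$ is a linear left inverse of the Jacobian at $t$, then $(L\circ p)^{-1}\circ L$ is a $C^3$ left inverse of $p|_\Theta$ near $p(t)$. At $\theta_*$ use $L=(\dot p^\top W\dot p)^{-1}\dot p^\top W$. Glue these maps with a partition of unity that uses only the last one near $p_*$. Since $\dot pL$ is a $W$-orthogonal projection,
$$
\mathcal I(p_*)=L^\top I_Q(\theta_*)L\preceq r'W.
$$

In case (N), round the coordinates of $g(X)$ randomly and without bias to a finite grid of mesh $\gamma$ in a fixed box. With probability $\gamma$, replace the result by a uniform grid point. This is a die. Correcting the bias affinely gives vectors $c_i$ with $\sum_iw_i(x)c_i=g(x)$. Their covariance $\Sigma_\gamma$ under $p_*$ tends to $\Sigma(P_*)$ as $\gamma\to0$. Let $\psi(p)$ be the mean of the $c_i$ under $p$. By Cauchy–Schwarz,
$$
\mathcal I(p_*)\preceq\lambda_{\max}(\Sigma_\gamma I_Q(\theta_*))\,W(p_*),
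$$
which gives (7) for small $\gamma$.

**Step 2: the size of $\Gamma_\alpha$.** The existence of a chart implies $|\theta(P)-\theta(P')|\le C\|P-P'\|_{\rm TV}$. By Pinsker's inequality,
$$
D(P\|P')\ge c|\theta(P)-\theta(P')|^2,
$$
so $\Gamma$ is bounded.

For the chart of Step 1, Taylor's theorem gives $0<r'<r$ with $D_Q(p_*,p)\le r'D(p_*\|p)$ near $p_*$. Away from $p_*$, the divergence $D(p_*\|p)$ is bounded below. Thus for some $\delta_0>0$,
$$
D_Q(\theta_*,\theta(P))\le r'D(p_*\|p(P))\quad\text{whenever }|\theta(P)-\theta_*|<\delta_0. \tag{9}
$$
It follows that $\Gamma_\alpha(P_*)\le\max\{r',\alpha/(c\delta_0^2)\}$, and so $\lim_{\alpha\downarrow0}\Gamma_\alpha\le\lambda$.

Conversely, $\Gamma_\alpha\ge\lambda$. In case (P), let the alternative approach $\theta_*$. The available directions include an open half-space, and the limiting ratio of quadratic forms is even. In case (N), use $dP'=(1+s\,u^\top(g-\theta_*))\,dP_*$, let $s\to0$, and maximize over $u$.

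**Step 3: condition (8).** Let $r>\Gamma_\alpha(P_*)$. For each $P$ with $|\theta(P)-\theta_*|\ge\delta_0$, some die satisfies
$$
\min\{D_Q(\theta_*,\theta(P)),\alpha\}<rD(p(P_*)\|p(P)).
$$
This inequality persists near $P$, so finitely many dice suffice for this compact set. Take their product with the die of Step 1, and compute $\psi$ from the corresponding marginal. Conditions (7) and (9) are preserved, and (8) follows.

**Step 4: semicontinuity.** In cases (F) and (P), each ratio in (2) is continuous in $P\ne P'$, which suffices.

In case (N), let $P_j\to P$, and fix $P'$ for which the ratio in (2) is positive. Skorokhod's representation gives Markov kernels $M_j$ with $M_jP=P_j$ whose displacement tends to zero in $P$-probability. Redefine $M_j$ to be the identity on a $P$-null set carrying the singular part of $P'$. Then $M_jP'\to P'$ weakly and $D(P_j\|M_jP')\le D(P\|P')$. Continuity of $D_Q$ gives $\liminf_j\Gamma_\alpha(P_j)\ge\Gamma_\alpha(P)$. ∎

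### 5.5 Proof of Lemma 2

**Step 1: a cutoff.** Let $\Pi_0=\{p\in\Pi:rD(p_*\|p)\le\alpha\}$. This is all of $\Pi$ when $\alpha=\infty$.

Consider the function $rD(p_0\|p)-D_Q(p_0,p)$. It vanishes on the diagonal, together with its gradient in $p$. By (7), its Hessian in $p$ is positive definite near $(p_*,p_*)$. By (8), it is positive when $p_0=p_*$ and $p\in\Pi_0\setminus\{p_*\}$.

Compactness therefore gives $\delta,c>0$ and a smooth $\chi:\mathbb R^k\to[0,1]$ with the following properties. The function $\chi$ is compactly supported in the open simplex. It equals one on a neighborhood of $\Pi_0$ and of the ball $\mathcal B=\{p:|p-p_*|\le\delta\}$. Finally,
$$
rD(p_0\|p)-D_Q(p_0,p)\ge c|p-p_0|^2\qquad(p_0\in\mathcal B,\ p\in\operatorname{supp}\chi). \tag{10}
$$
Decreasing $\delta$ and $c$, we also have $\mathcal I(p_0)\preceq(1-c)rW(p_0)$ on $\mathcal B$, and
$$
rD(p_0\|p)\ge\alpha+c\qquad(p_0\in\mathcal B,\ p\in\Pi,\ \chi(p)<1). \tag{11}
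$$
Condition (11) is vacuous when $\alpha=\infty$.

We will choose a small $\eta>0$, then $H$, then $L$, and finally let $n\to\infty$. Constants $c$ and $C$ do not depend on these choices. Constants $C'$ may depend on $\eta,H,L$. All estimates are uniform in $p_0\in\mathcal B$.

**Step 2: a pilot estimate.** Roll the die $\lceil\varepsilon n\rceil$ times, and let $p_0$ be the projection of the frequencies onto $\mathcal B$. Introduce local coordinates
$$
p=p_0+Ah/\sqrt n,\qquad A=(rW(p_0))^{-1/2},\qquad J=A\,\mathcal I(p_0)A\preceq(1-c)I_k .
$$
By Chebyshev's inequality we can choose $H$ so that, if the true $p$ lies in $\mathcal B$, then $|h|\le H$ with probability at least $1-\eta$. From now on we condition on $p_0$.

**Step 3: the main stage.** Roll the die $\lceil rn\rceil$ more times. Let $u(h)$ be the log-likelihood ratio of these rolls at $h$ against $0$. For a prospective output $y=(y_1,\dots,y_n)$, let $v(h)$ be the corresponding log-likelihood ratio for the target. Put
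$$
S=\nabla u(0),\qquad T=T(y)=\nabla v(0),\qquad\bar B=\frac1n\sum_iB(y_i).
$$
Under $p_0$, the laws of $S$ and $T$ approach $\mathsf N(0,I_k)$ and $\mathsf N(0,J)$ in the bounded Lipschitz metric. The convergence is uniform in $p_0$ because third moments are bounded.

Let $\mathcal T$ be the set of $y$ for which
$$
|T|\le L,\qquad\bar B\le n^{1/4},\qquad\sup_{p\in\mathbb R^k}\Big\|\frac1n\sum_i\nabla^2\log q_p(y_i)+\nabla_p^2D_Q(p_0,p)\Big\|\le\gamma_n .
$$
If $\gamma_n\to0$ slowly enough, the last two conditions hold with $Q_{p_0}^n$-probability tending to one. For the supremum, use a finite net and Chebyshev's inequality. This applies because $p\mapsto\nabla^2\log q_p(y)$ is continuous with fixed compact support, and by (1) its modulus of continuity tends to zero in $L^1(\sup_tq_t\,d\nu)$.

Define
$$
\kappa(s,t)=\frac{\varphi_{I_k-J}(s-t)}{\varphi(s)},\qquad\mu_n(s)=\int_{\mathcal T}\kappa(s,T(y))\,Q^n_{p_0}(dy).
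$$
For each $s$, the function $\kappa(s,\cdot)$ integrates to one against $\mathsf N(0,J)$. On $|s|\le L$, the functions $\mu_n$ are uniformly Lipschitz and satisfy
$$
\int_{|t|\le L-1}\kappa(s,t)\,\mathsf N(0,J)(dt)-o(1)\le\mu_n(s)\le1+o(1). \tag{12}
$$
For large $n$, therefore,
$$
(1-\eta)\,\mathbf 1\{|S|\le L\}\,\mathbf 1_{\mathcal T}(y)\,\kappa(S,T(y))\,Q^n_{p_0}(dy)
$$
has mass at most one. The main stage outputs $y$ according to this measure, and *fails* with the remaining probability.

Under $p$, the output of this stage has the following sub-probability density with respect to $Q_p^n$:
$$
a(h,y)=(1-\eta)\mathbf 1_{\mathcal T}(y)\,\mathbb E_{p_0}\big[\mathbf 1\{|S|\le L\}\,\kappa(S,T)\,e^{u(h)-v(h)}\big],
$$
where the expectation is over the rolls. Set $b(h,y)=\chi(p)a(h,y)$, extended by zero to all $h\in\mathbb R^k$, and put
$$
\beta(h)=\int b(h,y)\,Q_p^n(dy)=(1-\eta)\chi(p)\,\mathbb E_{p_0}\big[\mathbf 1\{|S|\le L\}\mu_n(S)e^{u(h)}\big].
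$$

**Step 4: approximation on all of $\mathbb R^k$.** Suppose that $|S|\le L$ and $y\in\mathcal T$. Let $p$ lie in a fixed compact convex subset of the open simplex containing $\Pi$ and $\operatorname{supp}\chi$. The frequencies of the rolls are within $CL/\sqrt n$ of $p_0$, so
$$
u(h)\le-rnD(p_0\|p)+C'|h|. \tag{13}
$$
The function $v(h)+nD_Q(p_0,p)$ vanishes at $0$, has gradient $T$ there, and has Hessian of norm at most $C\gamma_n$. Hence
$$
v(h)\ge-nD_Q(p_0,p)-L|h|-C\gamma_n|h|^2 .
$$
By (10), for large $n$ both $u-v$ and $u$ are at most $C'|h|-c|h|^2$ on $\operatorname{supp}\chi$. The first three derivatives of $u$ and $v$ are bounded there by $C'(1+|h|)$. Consequently $b(\cdot,y)$, $\beta$ and their first three derivatives are bounded on $\mathbb R^k$ by
$$
C'(1+|h|)^3\exp(C'|h|-c|h|^2). \tag{14}
$$

On bounded sets of $h$ we have
$$
u(h)=h^\top S-\tfrac12|h|^2+o(1),\qquad v(h)=h^\top T-\tfrac12h^\top Jh+o(1)
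$$
in $C^3$, uniformly over $|S|\le L$ and $y\in\mathcal T$. Also $\chi(p)=1$ on such sets for large $n$.

Substitute these expansions into $b$, $\beta$ and their derivatives, and apply the central limit theorem to $S$. The integrands are the indicator of a ball times uniformly bounded, equicontinuous functions, so the convergence is uniform. Completing the square, and using (14) for large $h$, we obtain
$$
\sup_{y\in\mathcal T}\|b(\cdot,y)-\tilde b(\cdot,T(y))\|_{C^3(\mathbb R^k)}\to0,\qquad\|\beta-\tilde\beta\|_{C^3(\mathbb R^k)}\to0, \tag{15}
$$
where, with $M=(I_k-J)^{1/2}$,
$$
\tilde b(h,t)=(1-\eta)\,\mathbb P\big(|t+M(Mh+G)|\le L\big),
$$
$$
\tilde\beta(h)=(1-\eta)\,\mathbb E\big[\mathbf 1\{|h+G|\le L\}\min\{\mu_n(h+G),1\}\big].
$$
In particular, for large $n$ we have $b\le1-\eta/2$ and $\beta\le1-\eta/2$ *everywhere*.

The probability measure $\varphi(s-h)\kappa(s,t)\,ds\,\mathsf N(0,J)(dt)$ has marginals $\mathsf N(h,I_k)$ and $\mathsf N(Jh,J)$. By (12) and (15), we can thus choose $L$ so that for large $n$,
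$$
\beta(h)\ge1-2\eta\qquad\text{for }|h|\le H. \tag{16}
$$

**Step 5: the missing mass.** Define positive probability densities
$$
\rho_h(y)=\frac{1-b(h,y)}{1-\beta(h)}\prod_{i=1}^nq_p(y_i),\qquad h\in\mathbb R^k .
$$
If the main stage fails, we sample from $\rho_h$ using fresh rolls. We now bound the cost of doing so.

Both $1-\tilde b(\cdot,t)$ and $1-\tilde\beta$ have the form $f(h)=\mathbb E[\omega(M'h+G)]$, with $\eta\le\omega\le1$ and $\|M'\|\le1$. Differentiating the Gaussian density and applying Hölder's inequality with exponents $6/5$ and $6$ gives
$$
\|\nabla^jf\|\le Cf^{5/6}\le C\eta^{-1/6}f\qquad(j=1,2,3).
$$
This constant does not depend on $L$. By (15), the bound $\|\nabla^jf\|\le C\eta^{-1/6}f$ also holds for $f=1-b(\cdot,y)$ and $f=1-\beta$ when $n$ is large. (For $y\notin\mathcal T$ we have $b=0$.)

The second and third derivatives of $\sum_i\log q_p(y_i)$ in $h$ are at most $C\bar B$. Hence the derivative conditions of Lemma 4 hold with
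$$
K(y)=C(\bar B+\eta^{-1/3}).
$$
By Cauchy–Schwarz, (1), and $(1-b)^2\le1-b$,
$$
\int\bar B^{3/2}\rho_h\le\Big(\int\bar B^3\,dQ_p^n\Big)^{1/2}(1-\beta(h))^{-1/2}\le C\eta^{-1/2}.
$$
So Lemma 4 applies with $\Lambda=C\eta^{-1/2}$.

If $e\in\mathbb R^k$ is the indicator vector of a roll, then $A^{-1}(e-p_0)$ is bounded and has mean $h/\sqrt n$. Summing $n$ outputs of Lemma 3 and dividing by $\sqrt n$ gives one $\mathsf N(h,I_k)$ observation, at expected cost at most $Cn$. Sampling from $\rho_h$ therefore takes at most $Cn\eta^{-1/2}$ rolls in expectation, for every $P$.

**Step 6: error and cost.** Let $\pi=\int a\,dQ_p^n$ be the probability that the main stage succeeds. The final output has law $aQ_p^n+(1-\pi)\rho_h$, whereas
$$
Q_p^n=bQ_p^n+(1-\beta)\rho_h .
$$
If $\chi(p)=1$, these laws are equal. When $\alpha=\infty$ this holds for every $P$ and every value of the pilot estimate, so the simulator is exact.

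If $\chi(p)<1$, both laws dominate $(1-\pi)\rho_h$, so their distance is at most $\pi$. By (11) and (13), for large $n$,
$$
\pi\le\mathbb P_p(|S|\le L)\le\exp\big(-n(\alpha+c)+C'\sqrt n\big)\le e^{-\alpha n}.
$$

The expected cost is at most $C'n$ for all $P$. If $p\in\mathcal B$, Step 2 and (16) show that the main stage fails with probability at most $3\eta$. In that case
$$
\mathbb E_P[N]\le\lceil\varepsilon n\rceil+\lceil rn\rceil+3C\eta^{1/2}n .
$$
Choosing $\eta$ with $3C\eta^{1/2}\le\varepsilon$ completes the proof. ∎

### 5.6 Proof of Lemma 3

We use the Poisson thinning device familiar from exact simulation of diffusions [2]. Propose $Z$ with density proportional to $\varphi(z)e^{b|z|}$, and draw a Poisson number of the vectors $\xi_i$ with mean $2b|Z|$. For each, toss a coin with success probability $\frac12(1+Z^\top\xi_i/(b|Z|))$. Accept $Z$ if all tosses succeed, and otherwise start again.

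Given $Z$, the acceptance probability is $\exp(Z^\top\mu-b|Z|)$. An accepted proposal thus has density proportional to $\varphi(z)e^{z^\top\mu}$, which is the $\mathsf N(\mu,I_k)$ law. Each round succeeds with probability at least $1/\mathbb E[e^{b|G|}]$ and has finite expected cost depending only on $k$ and $b$. ∎

### 5.7 Proof of Lemma 4

We write each likelihood as a positive mixture of Gaussian likelihoods of increasing precision. The scheme of increasing lower approximations is analogous to those used with Bernstein polynomials in [8, 15]. Constants in this proof depend only on $k$. Write $H_\tau f(z)=\mathbb E[f(z+\sqrt\tau G)]$.

Fix $y$, and put $f(h)=\rho_h(y)$, $F=\log f$ and $K=K(y)$. We claim that there are functions $w_j$ with
$$
f=\sum_{j\ge0}H_{4^{-j}}w_j,\qquad0\le w_j\le C_2K^{3/2}8^{-j}f. \tag{17}
$$

Let $C_0$ be a large constant. For $s\ge C_0K$, let $x_s(z)$ be the unique minimizer of $F(x)+s|z-x|^2/2$, and define
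$$
v_s(z)=\exp\Big(\min_x\big\{F(x)+\tfrac s2|z-x|^2\big\}\Big)\,\det\big(I_k+\nabla^2F(x_s(z))/s\big)^{-1/2}.
$$
Set $v_\infty=f$ and $x_\infty(z)=z$. Taking $x=z$ in the minimum shows that $v_s\le2f$. We first prove that for $s'\in\{4s,\infty\}$,
$$
\left|\frac{H_{1/s-1/s'}v_s(z)}{v_{s'}(z)}-1\right|\le C_1(K/s)^{3/2}\qquad\text{for all }z. \tag{18}
$$

Adding $b^\top x$ to $F$ replaces $v_s(z)$ by $v_s(z-b/s)\exp(b^\top z-|b|^2/(2s))$. Completing the square shows that $H_{1/s-1/s'}v_s$ then transforms exactly as $v_{s'}$ does. Translations and additive constants also act in the same way on both. By subtracting the tangent plane of $F$ at $x_{s'}(z)$ and translating, we may therefore assume that $z=0$, $F(0)=0$ and $\nabla F(0)=0$. After rescaling, we may also assume that $s=1$, $\|\nabla^2F\|\le\delta$ and $\|\nabla^3F\|\le\delta^{3/2}$, where $\delta$ is the original ratio $K/s$.

Let $F_2=\nabla^2F(0)$, and let $\bar v$ be the function $v_1$ built from the quadratic $x^\top F_2x/2$:
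$$
\bar v(z)=\det(I_k+F_2)^{-1/2}\exp\big(\tfrac12z^\top F_2(I_k+F_2)^{-1}z\big).
$$
A Gaussian integral gives
$$
H_{1-1/s'}\bar v(0)=\det(I_k+F_2/s')^{-1/2}=v_{s'}(0)\in[1/2,2].
$$
The minimizers defining $v_1(z)$ and $\bar v(z)$ both have norm at most $2|z|$. Taylor's theorem yields
$$
|\log v_1(z)-\log\bar v(z)|\le C\delta^{3/2}(1+|z|^3),
$$
and each logarithm is at most $C\delta(1+|z|^2)$ in absolute value. Thus
$$
|v_1(z)-\bar v(z)|\le C\delta^{3/2}(1+|z|^3)\,e^{C\delta(1+|z|^2)}.
$$
For small $\delta$, integrating against a Gaussian of variance at most one proves (18).

Now let $j_0$ be the least integer with $4^{j_0}\ge C_0K$, and put $e_j=C_1K^{3/2}8^{-j}$. Increasing $C_0$ if necessary, we have $e_{j_0}\le1/10$. For $j\ge j_0$ let $V_j=(1-2e_j)v_{4^j}$. Set $w_j=0$ for $j<j_0$, and
$$
w_{j_0}=V_{j_0},\qquad w_{j+1}=V_{j+1}-H_{4^{-j}-4^{-j-1}}V_j\quad(j\ge j_0).
$$
By (18), the ratio $w_{j+1}/v_{4^{j+1}}$ lies between
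$$
1-e_j/4-(1-2e_j)(1+e_j)\ge0\qquad\text{and}\qquad1-(1-2e_j)(1-e_j)\le3e_j .
$$
Together with $v_s\le2f$ and $4^{j_0}\le4C_0K$, this gives the bounds in (17). The partial sums in (17) telescope to $H_{4^{-j}}V_j$, which tends to $f$ by (18) with $s'=\infty$. This proves the claim. The construction is jointly measurable in $(z,y)$, and we now write $w_j(z,y)$.

One round of the sampler proceeds as follows. Draw $j\ge0$ with probability $\pi_j=\frac78\,8^{-j}$, and let $Z$ be the mean of $4^j$ Gaussian observations. Output $y$ according to the density
$$
\frac{w_j(Z,y)}{2C_2\Lambda\pi_j},
$$
whose total mass is at most one by (17). With the remaining probability, start again.

By (17), the output of a round has unconditional density $\rho_h(y)/(2C_2\Lambda)$. The eventual output therefore has density exactly $\rho_h$, and the expected number of rounds is $2C_2\Lambda$. Each round uses $\sum_j\pi_j4^j=7/4$ observations in expectation, and Wald's identity completes the proof. ∎
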